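\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cone}{A(\MM_+)}
\newcommand{\scl}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[The critical dose in emission tomography]{Emission tomography with
nonnegativity constraints: the critical dose and the law of the minimal loss}
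\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study maximum likelihood reconstruction over nonnegative measures for a
PET ring of $N$ detectors. Optimisers are singular when the data lie outside
the cone of noiseless data, which becomes unlikely as the dose $t$ tends to
infinity. We determine how large the dose has to be. For an image filling a
smooth convex body, the transition takes place at
$t=\ee^{N\Gamma+O(\log N)}$, where $\Gamma$ is given by a mixed
Dirichlet--Neumann problem between the body and the ring. We also find how far
from the cone the data lie before the transition. From a polynomial dose
onwards, the minimal Kullback--Leibler loss multiplied by $2t$ is, up to
$O(\log N)$, a chi-square variable with $N\delta(N^{-1}\log t)$ degrees of
freedom, where $\delta$ is given by an obstacle problem on the ring.
\end{abstract}

\maketitle

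\section{Introduction}

In Positron Emission Tomography (PET), an image $\mu_0\geq0$ is observed
through independent Poisson counts $Y_i$ with means $t(A\mu_0)_i$. Here $A$ is
a linear operator, $i$ runs over pairs of detectors, and the \emph{dose} $t$
is the expected total count. With $y=Y/t$ and $D$ the Kullback--Leibler
divergence, maximum likelihood estimation \cite{SV} amounts to solving
\begin{equation}\label{opt}
\ell^\star:=\min_{\mu\geq0}\ D(y,A\mu).
\end{equation}

Mair, Rao and Anderson \cite{MRA} posed this problem over measures. Pouchol
and Verdier \cite{PV1,PV2} showed that its solutions depend on the position of
$y$ relative to the cone $\cone=\{A\mu:\mu\geq0\}$. Under suitable assumptions
on $A$, data outside the cone force every optimiser to be \emph{singular},
that is, not absolutely continuous. This accounts for the spiky images
produced by the ML-EM algorithm. Data in the interior of the cone admit
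absolutely continuous optimisers. Singularity is accordingly viewed as a high
noise phenomenon, and \cite[\S5]{PV1} gives concentration bounds for its
probability as the dose grows, the operator being fixed.

These results do not say where the high noise regime ends for a given scanner.
The experiments in \cite[\S5.2]{PV2} suggest that it may extend far: at the
lower of the two noise levels tested, the loss still seems to level off at a
positive value, though no dual certificate was found. The same paper describes
an exact continuum model, a ring of $N$ detectors forming a regular polygon
\cite[\S4.2]{PV2}. For this model we ask:
\begin{quote}
At which value does the loss level off, and which dose is needed for this
value to be zero?
\end{quote}

Let $B$ be the support of $\mu_0$, inside the unit disc $\DD$ with boundary
$\TT$. Let $u$ solve
\begin{equation}\label{mixed}
\Delta u=0\ \text{ in }\DD\setminus B,\qquad u=0\ \text{ on }\partial B,
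\qquad \partial_n u=1\ \text{ on }\TT,
\end{equation}
and set $\Gamma:=\max_\TT u$. A version of \eqref{mixed} with an obstacle at
height $s$ defines a convex function $\delta(s)$, which decreases from
$\delta(0)=1$ to $\delta(\Gamma)=0$; see \eqref{delta}. Our answer is the
following (Theorems~\ref{law} and~\ref{critical} give the precise statements).

\begin{theorem}\label{main}
Assume that $B$ is smooth and convex, and that the density of $\mu_0$ on $B$
lies between two positive constants. There is a constant $C$ such that the
following hold with probability tending to $1$ as $N,t\to\infty$.
\begin{enumerate}
\item[(i)] If $t\leq N^{-C}\ee^{N\Gamma}$, then $y\notin\cone$ and all
optimisers are singular. If $t\geq N^{C}\ee^{N\Gamma}$, then $y\in\cone$ and
some optimiser has a bounded density.
\item[(ii)] If $t\geq N^C$, then $2t\ell^\star$ is within $C\log N$ of a
chi-square variable with $\lfloor N\delta(N^{-1}\log t)\rfloor$ degrees of
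freedom.
\end{enumerate}
\end{theorem}

For a centred disc of radius $r$, the critical dose is $r^{-N}$ up to a power
of $N$. For fixed $N$ and $t\to\infty$ the model is saturated, so the
classical count of degrees of freedom \cite{Wilks} gives zero. By~(ii), the
true count is $N-o(N)$ at all subexponential doses beyond $N^C$, and these
degrees of freedom disappear gradually over an exponential range of doses.
Neither $\Gamma$ nor $\delta$ depends on the density of the image or on the
reconstruction domain. We do not optimise $C$, and we make no claim on the law
of $\ell^\star$ for $t<N^C$.

The proof rests on the \emph{fan sums}, the total counts of the individual
detectors. Their means are harmonic moments of the image, which makes the cone
exponentially thin in up to $N$ directions. We compute its widths in these
directions, and we show that there is no other obstruction by constructing a
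nonnegative image that fits the rest of the data exactly.

Several ingredients have earlier sources. The link between ring detector
functions and Laplace's equation, with a four-term formula related to
\eqref{four}, is due to Mair \cite{Mair}. Sums over single detectors were used
for reconstruction by Carroll and Mair \cite{CM}. Equilibrium problems with an
upper constraint on the measure were developed in approximation theory in
\cite{Rakh,DS}. Bounding singular values through rational functions is a known
method \cite{BT}, and our rational functions adapt Ganelius's Faber
construction; see \cite{RTW}. The closest result to
Proposition~\ref{count} that we know is Finski's limit law for the
exponentially small eigenvalues of Toeplitz operators \cite{Finski}. We deal
with a different pair of quadratic forms and need a logarithmic remainder, so
we give a direct proof.

\subsection*{Outline of the paper}
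Section~\ref{setup} describes the model and defines $\delta$.
Section~\ref{detectors} splits the detector functions into harmonic functions
and functions attached to chords. Section~\ref{fan} estimates the singular
values of the harmonic part. Theorem~\ref{main} is proved in
Section~\ref{optim}, and Section~\ref{examples} gives explicit examples. Two
lemmas of potential theory are proved in Appendix~\ref{app}.

\section{Problem Setup}\label{setup}

\subsection{Operator}
Let $z_j=\ee^{2\pi\ii j/N}$ be the vertices of the regular polygon $P_N$, and
let $I_j$ be the closed arc of $\TT$ from $z_j$ to $z_{j+1}$. Detector
$j\in\Z/N\Z$ is the side $[z_j,z_{j+1}]$. A \emph{bin} is an unordered pair
$i=\{j,k\}$ of distinct detectors, and there are $m=N(N-1)/2$ bins. A line
through the interior of $P_N$ belongs to $\{j,k\}$ if it crosses these two
sides, or equivalently the arcs $I_j$ and $I_k$.

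For $z\in\operatorname{int}P_N$, the detector function $a_i(z)$ is the
probability that a line through $z$ with uniform direction belongs to $i$.
These functions are continuous, and $\sum_ia_i=1$. We fix a compact
reconstruction domain $K\subset\DD$ and write $\MM_+$ for the nonnegative
Radon measures on $K$. Then
\[
(A\mu)_i=\int a_i\dd\mu,\qquad A^\ast\lambda=\sum_i\lambda_ia_i .
\]

\subsection{The image and the noise model}
The image $\mu_0$ is a probability measure with support $B\subset K$. We
assume throughout that
\begin{itemize}
\item $B$ is convex, and is a union of closed discs of some fixed radius
$\varrho>0$;
\item $\mu_0$ has a density which lies between two positive constants on $B$.
\end{itemize}
The first condition holds for any convex body with $C^2$ boundary. For
$\varepsilon\geq0$, let $B_\varepsilon$ be the closed
$\varepsilon$-neighbourhood of $B$, and let $B_{-\varepsilon}$ be the set of
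centres of closed discs of radius $\varepsilon$ contained in $B$. Then
$B_\varepsilon=B_{-\varrho}+(\varrho+\varepsilon)\overline\DD$ for all
$\varepsilon\geq-\varrho$.

Set $p=A\mu_0$. The counts $Y_i\sim\mathcal P(tp_i)$ are independent, $y=Y/t$,
and the minimum in \eqref{opt} is taken over $\MM_+$, with
\[
D(y,w)=\sum_i\Big(y_i\log\frac{y_i}{w_i}-y_i+w_i\Big).
\]
We write $\II=\{i:p_i>0\}$, so that $y_i=0$ for $i\notin\II$.

The letters $c,C$ denote positive constants that depend only on $\mu_0$ and
$K$ and may change from line to line. We always take $N$ sufficiently large.
The notation
\[
X\preceq X'\qquad\text{means}\qquad X\leq N^CX'.
\]

\subsection{An obstacle problem}
Let $B^\ast$ be the image of $B$ under the inversion $z\mapsto1/\bar z$. Let
$\Omega$ be the complement of $B\cup B^\ast$ in the Riemann sphere, and let
$g$ be its Green function, normalised so that $g(z,w)+\log|z-w|$ is smooth
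near $\TT\times\TT$. For a measure $\nu$ on $\TT$, put
\[
U^\nu(z)=2\int g(z,w)\dd\nu(w).
\]
Let $\bar\nu$ be the uniform probability measure on $\TT$. The potential
$U^{\bar\nu}$ is invariant under inversion and its radial derivative jumps by
$-2$ across $\TT$, so it solves \eqref{mixed}. Thus
$\Gamma=\max_\TT U^{\bar\nu}$. For $s\geq0$, define
\begin{equation}\label{delta}
\delta(s):=1-\max\big\{\nu(\TT):\ 0\leq\nu\leq\bar\nu,\ \
U^\nu\leq s\text{ on }\TT\big\}.
\end{equation}

\begin{lemma}\label{obstacle}
The maximum is attained at a measure $\nu_s$ such that $U^{\nu_s}=s$ on
$\supp(\bar\nu-\nu_s)$. The function $\delta$ is convex, nonincreasing and
Lipschitz. It satisfies $\delta(0)=1$ and vanishes exactly on
$[\Gamma,\infty)$.
\end{lemma}

We shall replace measures by sets of vertices. For $S\subset\Z/N\Z$, write
\[
V_S(k):=\sum_{j\in S\setminus\{k\}}g(z_k,z_j).
\]

\begin{lemma}\label{round}
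Let $0\leq\nu\leq\bar\nu$. There is a set $S$ with
$|S|=\lfloor N\nu(\TT)\rfloor$ which contains every $k$ such that
$\nu(I_k)=1/N$, and which satisfies
\[
\big|V_S(k)-\tfrac N2U^\nu(z)\big|\leq C\log N
\qquad\text{for all $k$ and all $z\in I_k$.}
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}.

\section{Detector functions}\label{detectors}

\subsection{Angles and fan sums}
A \emph{chord} is a straight line through two vertices. The normal directions
of chords are multiples of $\pi/N$, and their signed distances to $0$ have the
form $\cos(\pi l/N)$. In particular, distinct parallel chords are at least
$2N^{-2}$ apart.

For $j\in\Z$, the harmonic function
\[
\theta_j(z):=\frac{2\pi j}N+\operatorname{Im}\log(1-z/z_j)
\]
is an argument of $z_j-z$. We have $\theta_j<\theta_{j+1}$ and
$\theta_{j+N}=\theta_j+2\pi$. If $\kappa$ is the chord through $z_j$ and
$z_k$, computing the area of a triangle in two ways gives
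\begin{equation}\label{sine}
|\sin(\theta_k(z)-\theta_j(z))|
=\frac{|z_j-z_k|\dist(z,\kappa)}{|z-z_j|\,|z-z_k|}
\geq\frac{\dist(z,\kappa)}N .
\end{equation}

For $j\leq k\leq j+N$, set $\psi_{j,k}:=\frac1\pi(\theta_k-\theta_j-\pi)_+$.
This is the probability that both ends of the random line fall on detectors
among $j,\dots,k-1$, so it is a sum of distinct functions $a_i$. If $j<k<j+N$,
it is positive on one side of $\kappa$ and zero on the other. In that case
$\pi a_{\{j,k\}}$ is the length of
$[\theta_j+\pi,\theta_{j+1}+\pi]\cap[\theta_k,\theta_{k+1}]$, whence
\begin{equation}\label{four}
a_{\{j,k\}}=\psi_{j,k+1}-\psi_{j,k}-\psi_{j+1,k+1}+\psi_{j+1,k}.
\end{equation}

The probability of hitting detector $j$ is $(\theta_{j+1}-\theta_j)/\pi$. For
$f\in\R^N$, define $Lf\in\R^m$ by $(Lf)_{\{j,k\}}=f_j+f_k$, so that
$\scl{Lf}{Y}$ is a linear combination of fan sums. With $b_j:=f_{j-1}-f_j$, we
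obtain
\begin{equation}\label{H}
Hf:=A^\ast Lf=\frac2N\sum_jf_j
+\frac1\pi\operatorname{Im}\sum_jb_j\log(1-z/z_j),
\end{equation}
and therefore
\begin{equation}\label{F}
|\nabla Hf|=\frac{|F|}\pi,\qquad F(z):=\sum_j\frac{b_j}{z-z_j}.
\end{equation}
If $Hf$ vanishes on a non-empty open set, then $F=0$, so $b=0$ and $f=0$. Thus
$\HH:=H(\R^N)$ is a space of harmonic functions of dimension $N$ on any such
set. It contains the constants, and hence the functions
\begin{equation}\label{flip}
\psi_{j,k}-\psi_{k,j+N}=\tfrac1\pi(\theta_k-\theta_j-\pi).
\end{equation}

\subsection{Local linear independence}
We need the local linear independence conjectured in \cite[\S4.2]{PV2} and
checked there for $N=4$. As in that verification, only the functions which are
active on a given piece are counted.

\begin{lemma}\label{local}
Let $O\subset\operatorname{int}P_N$ be a non-empty connected open set that
meets no chord. Exactly $N$ of the functions $a_i$ are not identically zero on
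$O$, and they form a basis of $\HH|_O$. At $z\in O$, each of them is at least
$\min_\kappa\dist(z,\kappa)/(\pi N)$.
\end{lemma}

\begin{proof}
For $z\in O$, the $N$ angles $\theta_j(z)$ are distinct modulo $\pi$. They cut
the circle of line directions into $N$ intervals. Each interval corresponds to
a single bin, which by continuity does not depend on $z$. So at most $N$
functions are active. Their span contains $\HH|_O$, which has dimension $N$.
This proves the first claim, and \eqref{sine} bounds the lengths of the
intervals from below.
\end{proof}

The argument of \cite{PV2} now applies. We recall it for completeness.

\begin{corollary}\label{singular}
If $y\notin\cone$, every optimiser of \eqref{opt} is singular.
\end{corollary}

\begin{proof}
Let $\mu^\star$ be optimal, $w=A\mu^\star$, and $\lambda_i=1-y_i/w_i$, with
$\lambda_i=1$ if $y_i=0$. The optimality conditions give $A^\ast\lambda=0$ on
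$\supp\mu^\star$ \cite[Proposition~3.4]{PV1}. Pick $i$ with $w_i\neq y_i$.
Then $w_i>0$ and $\lambda_i\neq0$, so $\mu^\star$ charges
$\{a_i>0\}\cap\{A^\ast\lambda=0\}$. This set is Lebesgue-null. Indeed, by
Lemma~\ref{local}, $A^\ast\lambda$ is a non-zero harmonic function on every
cell cut out by the chords on which $a_i$ is active.
\end{proof}

The variance of $\sqrt t\,\scl{Lf}{y}$ is the quadratic form
\[
q(f):=\sum_ip_i(Lf)_i^2 .
\]

\begin{lemma}\label{q}
We have $\|f\|_\infty^2\preceq q(f)\leq4\|f\|_\infty^2$.
\end{lemma}

\begin{proof}
The upper bound is clear. The points of $\DD$ within $N^{-3}$ of a chord have
total area $O(1/N)$, so $B$ contains a disc $O$ of radius $N^{-3}$ meeting no
chord. By Lemma~\ref{local}, the bins active on $O$ have $p_i\geq N^{-C}$.

Regard these bins as the edges of a graph on the $N$ detectors. If $Lf$
vanishes on all edges, then $Hf=0$ on $O$, so $f=0$. Hence no connected
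component is bipartite, and each vertex $j$ lies on a closed walk of odd
length at most $3N$. The alternating sum of the $(Lf)_i$ along this walk is
$2f_j$. Thus $|f_j|\preceq q(f)^{1/2}$.
\end{proof}

\subsection{Chords meeting the image}
We first check that any mass away from $B$ is seen by empty bins.

\begin{lemma}\label{outside}
On $K\setminus B_{9/N}$, we have $\sum_{i\notin\II}a_i\geq2/(\pi N)$.
\end{lemma}

\begin{proof}
A bin in $\II$ contains a line meeting $B$. All its lines cross the same two
arcs, so they all pass within $2\pi/N$ of $B$. If $z\in K\setminus B_{9/N}$,
convexity provides a unit vector $n$ with $(z-x)\cdot n>9/N$ for all $x\in B$.
If a unit vector $n'$ makes an angle at most $1/N$ with $n$, then
$(z-x)\cdot n'>7/N$ for all $x\in B$. The line through $z$ normal to $n'$
therefore belongs to no bin of $\II$.
\end{proof}

Let $\mathcal K$ be the set of chords meeting $\operatorname{int}B$. Such a
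chord can be arbitrarily close to a tangent, so the $p_i$, $i\in\II$, can be
arbitrarily small. We treat these chords separately.

The \emph{depth} of $\kappa\in\mathcal K$ is the largest $\varepsilon$ such
that $\kappa$ meets $B_{-\varepsilon}$. There are fewer than $N^2$ chords, so
we may fix $\varepsilon\in[N^{-3},2N^{-3}]$ such that no depth lies in
$[\varepsilon,\varepsilon+N^{-5})$. Call $\kappa$ \emph{grazing} if its depth
is less than $\varepsilon$, and \emph{deep} otherwise. Put
$B':=B_{-\varepsilon}$.

For $\kappa\in\mathcal K$ through $z_j$ and $z_k$, let $\psi_\kappa$ be one of
$\psi_{j,k}$ and $\psi_{k,j+N}$. If $\kappa$ is grazing, we choose the one
that vanishes on $B'$, and we call $T_\kappa:=B\cap\{\psi_\kappa>0\}$ its
\emph{cap}. Write $\psi_\kappa=A^\ast\chi_\kappa$ with
$\chi_\kappa\in\{0,1\}^m$, and set $p_\kappa:=\scl{\chi_\kappa}{p}\in(0,1]$.

\begin{lemma}\label{chords}
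The following properties hold.
\begin{enumerate}
\item[(i)] The restrictions to $\II$ of the vectors $Lf$, $f\in\R^N$, and
$\chi_\kappa$, $\kappa\in\mathcal K$, span $\R^\II$.
\item[(ii)] The caps are pairwise disjoint, and
$\mu_0(T_\kappa)^2\preceq p_\kappa$.
\item[(iii)] For each deep chord $\kappa$ there is a function $h_\kappa$
supported in $B'$, with $\|h_\kappa\|_\infty\preceq1$ and
$\int h_\kappa\psi_\kappa\dd x=1$, which is orthogonal in $L^2(B)$ to $\HH$
and to every $\psi_{\kappa'}$ with $\kappa'\neq\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If a chord misses $\operatorname{int}B$, one of its two functions $\psi$
vanishes on $B$. By \eqref{four} and \eqref{flip}, every $a_i$ therefore
agrees on $B$ with an element of
$\HH+\operatorname{span}\{\psi_\kappa:\kappa\in\mathcal K\}$. The $a_i$ with
$i\notin\II$ vanish on $B$. Those with $i\in\II$ are linearly independent on
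$B$ by Lemma~\ref{local}, since each is active on some disc in $B$ that meets
no chord. The claim follows.

(ii) Let $x\in T_\kappa$, and let $n$ be the unit normal of $\kappa$ pointing
away from $B'$. Since $B=B'+\varepsilon\overline\DD$, we have
$x\cdot n>\max_{x'\in B}x'\cdot n-\varepsilon$. Choose a closed disc of radius
$\varrho$ in $B$ containing $x$, with centre $x_0$. Then
$(x-x_0)\cdot n>\varrho-\varepsilon$, so
$|x-x_0-\varrho n|^2\leq2\varrho\varepsilon$. If two caps contain $x$, their
normals thus differ by $O(N^{-3/2})$, so they coincide. The two chords are
then parallel and less than $\varepsilon$ apart, hence equal.

Let $|T_\kappa|$ be the area of the cap. At least half of this area lies at
distance at least $|T_\kappa|/8$ from $\kappa$. By \eqref{sine},
$p_\kappa=\int\psi_\kappa\dd\mu_0\geq c|T_\kappa|^2/N$.

(iii) The set $B'$ contains a disc of radius $N^{-5}$ centred at some
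$x\in\kappa$. Consider the segment of $\kappa$ of length $N^{-5}$ centred at
$x$. The part of it lying within $N^{-9}$ of any given other chord has length
at most $2N^{-9}/\sin(\pi/N)\leq N^{-8}$. Hence there is a disc $O\subset B'$
of radius $N^{-9}$, centred on $\kappa$, that meets no other chord.

Take a smooth $\zeta\geq0$ compactly supported in $O$, equal to $1$ on the
concentric disc of half the radius, with $|\Delta\zeta|\leq CN^{18}$. Then
$\Delta\zeta$ is orthogonal to all functions harmonic in $O$. Green's formula
and \eqref{sine} give
\[
\int\psi_\kappa\,\Delta\zeta\dd x
=\frac1\pi\int_\kappa\zeta\,|\nabla(\theta_k-\theta_j)|
\geq\frac{N^{-10}}\pi .
\]
A multiple of $\Delta\zeta$ has the required properties.
\end{proof}

\section{Singular values of the fan sums}\label{fan}

Choose a $q$-orthonormal basis $f^1,\dots,f^N$ of $\R^N$ such that the
functions $Hf^n$ are orthogonal in $L^2(B)$, with norms
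$\sigma_1\geq\dots\geq\sigma_N>0$. In the direction $Lf^n$ the noise has size
$t^{-1/2}$, while images of bounded density on $B$ produce signals of size
$O(\sigma_n)$. The relevant quantity is therefore
\[
d(t):=\#\{n:\ t\sigma_n^2\leq1\}.
\]

\subsection{Comparison of norms}

\begin{lemma}\label{norms}
If $R=P/(z^N-1)$, where $P$ is a polynomial of degree at most $N$, then
$\sup_{B_{9/N}}|R|\leq C\sup_{B_{-1/N}}|R|$. Moreover, for $f\in\R^N$ and $F$
as in \eqref{F},
\[
\sup_{B_{9/N}}\big(|Hf|+|F|\big)\preceq\|Hf\|_{L^1(B')} .
\]
\end{lemma}

\begin{proof}
Each point of $B_{9/N}$ is within $\varrho+9/N$ of the centre of a disc of
radius $\varrho-1/N$ contained in $B_{-1/N}$. Between these two radii, the
maximum modulus of $P$ grows by a factor at most
$\big(\frac{\varrho+9/N}{\varrho-1/N}\big)^N\leq C$. Since
$\frac12\leq|z^N-1|\leq\frac32$ on $B_{9/N}$, the first claim follows.

Discs of radius $1/(2N)$ centred in $B_{-1/N}$ lie in $B'$. Interior estimates
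for harmonic functions thus give the second claim with $B_{-1/N}$ in place of
$B_{9/N}$. The first claim extends the bound on $F$ to $B_{9/N}$, and
integrating \eqref{F} extends the bound on $Hf$.
\end{proof}

\subsection{Rational functions with poles at the vertices}
Since $\sum_jb_j=0$, the function
\begin{equation}\label{R}
R(z):=zF(z)=\frac12\sum_jb_j\frac{z+z_j}{z-z_j}
\end{equation}
is purely imaginary on $\TT$. Hence $|R(1/\bar z)|=|R(z)|$, and a bound on $B$
is also a bound on $B^\ast$. This reflection is the source of the Neumann
condition in \eqref{mixed}.

\begin{lemma}\label{minmax}
Let $S\subset\Z/N\Z$ and $v\in\R$.
\begin{enumerate}
\item[(i)] If $S\neq\emptyset$ and $V_S\leq v$ on $S$, then
$\ee^{-v}\preceq\sigma_{|S|}$.
\item[(ii)] If $|S|\leq N-3$ and $V_S\geq v$ outside $S$, then
$\sigma_{|S|+3}\preceq\ee^{-v}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vectors $f$ for which $b$ is supported in $S$ form a space of
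dimension $|S|$. For such an $f$ with $b\neq0$, the function
$\log|R|-\sum_{j\in S}g(\cdot,z_j)$ is subharmonic in $\Omega$, with boundary
values at most $\log\sup_B|F|$. Applying the maximum principle and letting
$z\to z_k$, we get
\[
|b_k|\leq C\ee^{v}\sup_B|F|,\qquad k\in S.
\]
By \eqref{H}, $\|f\|_\infty\leq C\sup_B|Hf|+CN\|b\|_\infty$. As $v\geq0$,
Lemmas~\ref{q} and~\ref{norms} give
$q(f)^{1/2}\preceq\ee^v\|Hf\|_{L^2(B)}$ on the whole space. We conclude by the
min-max principle.

(ii) Fix $k\notin S$. We first construct a rational function $\Pi$ whose only
poles are simple poles at the $z_j$, $j\in S\cup\{k\}$, and such that
\begin{equation}\label{Pi}
|\operatorname{Res}_{z_k}\Pi|\geq c\,\ee^v,\qquad
|\Pi(z)|+|\Pi(1/\bar z)|\leq CN\quad\text{for }z\in B_{-1/N}.
\end{equation}
A fixed M\"obius automorphism of $\DD$ commutes with the inversion and
preserves Green functions. It changes residues on $\TT$ and distances in
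$\overline\DD$ by bounded factors. For this construction we may thus work in a
coordinate in which $0\in\operatorname{int}B$, so that $\Omega$ is a bounded
doubly connected domain.

Let $\phi$ be harmonic in $\Omega$, equal to $1$ on $\partial B$ and to $0$ on
$\partial B^\ast$. Its flux through a curve in $\DD$ surrounding $B$ is a
non-zero constant. So for some $\tau\in[0,C]$, the flux of
\[
W:=\sum_{j\in S\cup\{k\}}g(\cdot,z_j)+\tau\phi
\]
through that curve lies in $2\pi\Z$. The same holds around each pole. Hence
$\ee^W=|\Phi|$ for a meromorphic function $\Phi$ on $\Omega$. Its residue at
$z_k$ has modulus at least $c\,\ee^{V_S(k)}$, and the boundary values of
$|\Phi|$ are at most $C$.

Let $\Pi$ be the sum of the principal parts of $\Phi$. For
$z\notin\overline\Omega$, the residue theorem gives
\[
\Pi(z)=-\frac1{2\pi\ii}\int\frac{\Phi(\zeta)}{\zeta-z}\dd\zeta ,
\]
where the contour consists of two curves in $\Omega$, of bounded length, as
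close as we like to $\partial B$ and $\partial B^\ast$. Thus
$|\Pi(z)|\leq C/\dist(z,\Omega)$, which proves \eqref{Pi}.

Back in the original coordinate, rescale $\Pi$ so that its residue at $z_k$ is
$z_k$, and put
\[
R_k(z):=\tfrac12\big(\Pi(z)-\overline{\Pi(1/\bar z)}\big).
\]
This function is imaginary on $\TT$, has residue $z_k$ at $z_k$, and is
bounded by $CN\ee^{-v}$ on $B_{-1/N}$. Any real combination
$R=\sum_{k\notin S}x_kR_k$ therefore has the form
\[
R(z)=\ii\beta+\frac12\sum_jb_j\frac{z+z_j}{z-z_j},\qquad
\beta,b_j\in\R,\qquad b_k=x_k\ \text{ for }k\notin S.
\]

We impose $R(0)=0$, that is, $\beta=0$ and $\sum_jb_j=0$. Then $R$ comes from
a vector $f$ through \eqref{R}. This vector is unique up to an additive
constant, which we fix by requiring $Hf$ to vanish at a chosen point of $B$.
We obtain a space of vectors $f$ of dimension at least $N-|S|-2$, on which
$\|x\|_\infty\leq2\|f\|_\infty$.

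By Lemma~\ref{norms}, $\sup_{B_{9/N}}|R|\preceq\ee^{-v}\|f\|_\infty$. For
$z\in B$ we have $|F(z)|\leq N\sup_{B_{9/N}}|R|$. This is clear if
$|z|\geq1/N$, and otherwise it follows from the maximum principle on the disc
$\{|\zeta|\leq1/N\}\subset B_{9/N}$. Integrating \eqref{F} and using
Lemma~\ref{q}, we find $\|Hf\|_{L^2(B)}\preceq\ee^{-v}q(f)^{1/2}$. The min-max
principle concludes the proof.
\end{proof}

\subsection{Counting the singular values}

\begin{proposition}\label{count}
We have $\ee^{-N\Gamma}\preceq\sigma_N^2\preceq\ee^{-N\Gamma}$, and for all
$t\geq1$,
\[
\big|d(t)-N\delta(N^{-1}\log t)\big|\leq C\log N .
\]
\end{proposition}

\begin{proof}
For $\nu=\bar\nu$, Lemma~\ref{round} gives $S=\Z/N\Z$ and
$V_S\leq N\Gamma/2+C\log N$. Lemma~\ref{minmax}(i) yields the lower bound on
$\sigma_N$. Next, let $I_k$ contain a maximum point of $U^{\bar\nu}$. Adjacent
arcs share an endpoint, so Lemma~\ref{round} gives
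$V_S\geq N\Gamma/2-C\log N$ at $k-1$, $k$ and $k+1$. Removing these three
indices from $S$ changes $V_S$ by $O(\log N)$, and Lemma~\ref{minmax}(ii)
yields the upper bound.

Now let $s\geq0$ and apply Lemma~\ref{round} to $\nu_s$. Then
$N-|S|=\lceil N\delta(s)\rceil$, and $V_S\leq Ns/2+C\log N$ everywhere. If
$k\notin S$, the arc $I_k$ meets $\supp(\bar\nu-\nu_s)$, so
$V_S(k)\geq Ns/2-C\log N$. Lemma~\ref{minmax} gives
\[
d(N^{C}\ee^{Ns})\leq N\delta(s)+1,\qquad
d(N^{-C}\ee^{Ns})\geq N\delta(s)-2 .
\]
These inequalities are trivial when the respective conditions on $|S|$ fail.
The result follows since $\delta$ is Lipschitz. For the upper bound when
$t<N^C$, we simply use $d(t)\leq N=N\delta(0)$.
\end{proof}

\section{Optimisation problem}\label{optim}

\subsection{Coordinates for the noise}
Let $\xi=y-p$, and define
\[
X_n:=\sqrt t\,\scl{Lf^n}{\xi},\qquad \hat q(f):=\sum_iy_i(Lf)_i^2 .
\]
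Let $G$ be the event $\sum_{i\in\II}\xi_i^2/p_i\leq N^4/t$. This sum has mean
$|\II|/t$, so $\PP(G)\geq1-N^{-2}$. On $G$, the Bessel and Cauchy--Schwarz
inequalities give
\begin{equation}\label{G}
\sum_nX_n^2\leq N^4,\qquad \|\xi\|_1\leq N^2t^{-1/2},\qquad
|\scl{\chi_\kappa}{\xi}|\leq N^2t^{-1/2}p_\kappa^{1/2}.
\end{equation}
By Lemma~\ref{q}, it follows that
\begin{equation}\label{qhat}
|\hat q(f)-q(f)|\preceq t^{-1/2}q(f).
\end{equation}

We introduce an exponent $M$, to be fixed sufficiently large. Until it is
fixed, none of the constants, including those implied by $\preceq$, depends
on~$M$. Set
\[
J_-:=\{n:t\sigma_n^2\leq N^{-M}\},\qquad
J_+:=\{n:t\sigma_n^2\leq N^{M}\},\qquad
Q_\pm:=\sum_{n\in J_\pm}X_n^2 .
\]
We show that $2t\ell^\star$ lies essentially between $Q_-$ and $Q_+$.

\subsection{A dual certificate}

\begin{proposition}\label{lower}
If $M$ is large enough and $t\geq N^M$, then $2t\ell^\star\geq Q_--1/N$
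on~$G$.
\end{proposition}

\begin{proof}
Let $f=t^{-1/2}\sum_{n\in J_-}X_nf^n$, so that $q(f)=\scl{Lf}{\xi}=Q_-/t$. Put
$\eta=\sup_{B_{9/N}}|Hf|$. By \eqref{G} and Lemmas~\ref{q} and~\ref{norms},
\[
\|f\|_\infty\preceq t^{-1/2},\qquad \eta\preceq N^{-M/2}t^{-1}.
\]
For $M$ large, $2\|f\|_\infty$ and $\eta$ are thus at most $1/(\pi N)$. Define
$\lambda_i=\eta-(Lf)_i$ for $i\in\II$, and $\lambda_i=1$ otherwise. Then
\[
A^\ast\lambda\geq\eta-Hf+\frac12\sum_{i\notin\II}a_i\geq0\quad\text{on }K.
\]
The last inequality holds on $K\cap B_{9/N}$ by the choice of $\eta$.
Elsewhere it follows from Lemma~\ref{outside} and $|Hf|\leq2\|f\|_\infty$.

Minimising each term over $w_i\geq0$ shows that
$D(y,w)-\scl\lambda w\geq\sum_{i\in\II}y_i\log(1-\lambda_i)$. Moreover
$\scl\lambda w\geq0$ for $w\in\cone$. Since $\sum_iy_i\leq2$, a Taylor
expansion gives
\[
\ell^\star\geq\sum_{i\in\II}y_i\log\big(1+(Lf)_i-\eta\big)
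\geq\scl{Lf}{y}-\tfrac12\hat q(f)-C\|f\|_\infty^3-C\eta .
\]
Finally, $\scl{Lf}{y}=Q_-/t+\int Hf\dd\mu_0\geq Q_-/t-\eta$. With
\eqref{qhat}, we obtain $2t\ell^\star\geq Q_--N^{C-M/2}$.
\end{proof}

\subsection{An image fitting the remaining data}

\begin{proposition}\label{upper}
If $M$ is large enough and $t\geq N^M$, then on $G$ there is a measure
$\mu\geq0$ on $B$, with bounded density, such that
\[
2tD(y,A\mu)\leq Q_++1/N,\qquad \|\mu-\mu_0\|_{\mathrm{TV}}\leq1/N .
\]
If $J_+$ is empty, then $A\mu=y$.
\end{proposition}

\begin{proof}
\emph{Choice of the target.} Let $E$ be the span of the $f^n$, $n\in J_+$. By
\eqref{qhat}, $\hat q$ is positive definite for $M$ large. Using the same
letter for its bilinear form, define $f^\circ\in E$ by
\[
\hat q(f^\circ,f)=\scl{Lf}{\xi}\qquad\text{for all }f\in E.
\]
Taking $f=f^\circ$ gives $\hat q(f^\circ)^2\leq q(f^\circ)Q_+/t$. Hence
$t\hat q(f^\circ)\leq Q_++N^Ct^{-1/2}$ and
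$\|f^\circ\|_\infty\preceq t^{-1/2}$. Set
\[
w_i:=y_i\big(1-(Lf^\circ)_i\big).
\]
This vector is nonnegative and supported in $\II$, and it equals $y$ if $J_+$
is empty. A Taylor expansion gives
\[
2tD(y,w)\leq t\hat q(f^\circ)+Ct\|f^\circ\|_\infty^3\leq Q_++N^{C-M/2}.
\]
The definition of $f^\circ$ and \eqref{G} also yield
\begin{equation}\label{w}
\begin{gathered}
\scl{Lf}{w-p}=0\quad\text{for }f\in E,\\
\|w-p\|_1\preceq t^{-1/2},\qquad
|\scl{\chi_\kappa}{w-p}|\preceq t^{-1/2}p_\kappa^{1/2}.
\end{gathered}
\end{equation}

It remains to solve $A\mu=w$. By Lemma~\ref{chords}(i), it suffices to find
$\mu\geq0$ on $B$ such that $w-A\mu$ is orthogonal to all $\chi_\kappa$ and
all $Lf$. We do so in three steps, each of which preserves the conditions
obtained before.

\emph{Grazing chords.} Put
\[
\mu_1:=\mu_0+\sum_{\kappa\text{ grazing}}
\frac{\scl{\chi_\kappa}{w-p}}{p_\kappa}\,\mu_0|_{T_\kappa}.
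\]
The caps are disjoint and $\scl{\chi_\kappa}{w}\geq0$, so $\mu_1\geq0$. For
grazing $\kappa$, the function $\psi_\kappa$ vanishes on
$B\setminus T_\kappa$, so $\scl{\chi_\kappa}{w-A\mu_1}=0$. Moreover
$\mu_1=\mu_0$ on $B'$. By \eqref{w} and Lemma~\ref{chords}(ii),
$\|\mu_1-\mu_0\|_{\mathrm{TV}}\preceq t^{-1/2}$.

\emph{Fan sums.} Let $f=\sum_nx_nf^n$. For $n\notin J_+$,
\[
|x_n|\leq\sigma_n^{-1}\|Hf\|_{L^2(B)}\leq t^{1/2}N^{-M/2}\|Hf\|_{L^2(B)} .
\]
By \eqref{w} and Lemmas~\ref{q} and~\ref{norms}, it follows that
\begin{align*}
|\scl{Lf}{w-A\mu_1}|
&\leq\sum_{n\notin J_+}2|x_n|\,\|f^n\|_\infty\|w-p\|_1
+\|\mu_1-\mu_0\|_{\mathrm{TV}}\sup_B|Hf|\\
&\preceq N^{-M/2}\|Hf\|_{L^1(B')} .
\end{align*}
The Hahn--Banach theorem provides $h\in L^\infty(B')$ with
$\|h\|_\infty\preceq N^{-M/2}$ and
$\int_{B'}h\,Hf\dd x=\scl{Lf}{w-A\mu_1}$ for all $f$. For
$\mu_2:=\mu_1+h\dd x$, the vector $w-A\mu_2$ is orthogonal to all $Lf$. It
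remains orthogonal to the grazing $\chi_\kappa$, because the corresponding
$\psi_\kappa$ vanish on $B'$.

\emph{Deep chords.} Put
\[
\mu:=\mu_2+\sum_{\kappa\text{ deep}}
\scl{\chi_\kappa}{w-A\mu_2}\,h_\kappa\dd x .
\]
By Lemma~\ref{chords}(iii), all the orthogonality conditions now hold, so
$A\mu=w$. Each coefficient in this sum is bounded by
$\|w-p\|_1+\|\mu_2-\mu_0\|_{\mathrm{TV}}\preceq N^{-M/2}$. Hence $\mu-\mu_1$
is supported in $B'$, with density bounded by $N^{C-M/2}$. On $B'$ the density
of $\mu_1$ is at least $c$. For $M$ large we thus have $\mu\geq0$, and the
stated bounds hold.
\end{proof}

\subsection{Main theorems}
A chi-square variable with no degrees of freedom is understood to be zero.

\begin{theorem}\label{law}
There is a constant $C$ such that the following holds for large $N$ and all
$t\geq N^C$. With $s=N^{-1}\log t$, the data can be coupled with a chi-square
variable $Z$ having $\lfloor N\delta(s)\rfloor$ degrees of freedom so that
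\[
\PP\big(|2t\ell^\star-Z|>C\log N\big)\leq3N^{-2}.
\]
In particular, if $N\to\infty$ with $t\geq N^C$ and $\limsup s<\Gamma$, then
\[
\frac{2t\ell^\star-N\delta(s)}{\sqrt{2N\delta(s)}}
\longrightarrow\mathcal N(0,1)\quad\text{in distribution.}
\]
\end{theorem}

\begin{proof}
We use the mean central limit theorem \cite{Gold}: the standardised sum of $l$
independent copies of a centred variable $X$ is at Wasserstein $W_1$ distance
at most $\EE|X|^3/(\sqrt l\,(\EE X^2)^{3/2})$ from $\mathcal N(0,1)$. Write
$Y_i$ as a sum of $l$ Poisson variables and let $l\to\infty$. This gives a
coupling with independent standard Gaussian variables $Z_i$, $i\in\II$, such
that
\[
\EE\big|Y_i-tp_i-\sqrt{tp_i}\,Z_i\big|\leq1 .
\]

Since the basis $(f^n)$ is $q$-orthonormal, the variables
$\tilde X_n:=\sum_{i\in\II}(Lf^n)_i\sqrt{p_i}\,Z_i$ are independent standard
Gaussians. By Lemma~\ref{q}, $\EE\sum_n|X_n-\tilde X_n|\preceq t^{-1/2}$. Fix
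$M$ so large that Propositions~\ref{lower} and~\ref{upper} apply, and that
this expectation is at most $N^{-6}$ for $t\geq N^M$.

With probability at least $1-2N^{-2}$, the event $G$ occurs and
$\sum_n|X_n-\tilde X_n|\leq N^{-4}$. Then \eqref{G} gives
$\sum_n|X_n^2-\tilde X_n^2|\leq1/N$, so that
\begin{equation}\label{sandwich}
\sum_{n\in J_-}\tilde X_n^2-\frac2N\leq2t\ell^\star
\leq\sum_{n\in J_+}\tilde X_n^2+\frac2N .
\end{equation}

The sets $J_\pm$ are final segments of $\{1,\dots,N\}$. By
Proposition~\ref{count} and the Lipschitz continuity of $\delta$, their sizes
$d(tN^{\mp M})$ both equal $N\delta(s)+O(\log N)$. Let $Z$ be the sum of the
last $\lfloor N\delta(s)\rfloor$ terms $\tilde X_n^2$. Under \eqref{sandwich},
$|2t\ell^\star-Z|$ is at most $2/N$ plus a chi-square variable with
$k=O(\log N)$ degrees of freedom. Such a variable exceeds $x$ with probability
at most $2^{k/2}\ee^{-x/4}$, which proves the first claim. The second follows
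from the central limit theorem, since $\delta(s)$ then stays away from zero.
\end{proof}

\begin{theorem}\label{critical}
There is a constant $C$ such that the following hold for large $N$.
\begin{enumerate}
\item[(i)] If $1\leq t\leq N^{-C}\ee^{N\Gamma}$, then with probability at
least $1-C(t^{-1/2}+N^{-1/2})$, we have $y\notin\cone$ and every optimiser is
singular.
\item[(ii)] If $t\geq N^{C}\ee^{N\Gamma}$, then with probability at least
$1-N^{-2}$, there is an optimiser $\mu$ with bounded density such that
$A\mu=y$ and $\|\mu-\mu_0\|_{\mathrm{TV}}\leq1/N$.
\end{enumerate}
\end{theorem}

\begin{proof}
We keep the exponent $M$ fixed above. In case (ii), $J_+$ is empty for $C$
large by Proposition~\ref{count}, and Proposition~\ref{upper} applies. In
case (i), it suffices by Corollary~\ref{singular} to bound $\PP(y\in\cone)$.

Suppose first that $t\geq N^M$. For $C$ large, Proposition~\ref{count} shows
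that $J_-$ contains the index $N$. By \eqref{sandwich},
\[
\PP(y\in\cone)\leq\PP(\tilde X_N^2\leq2/N)+2N^{-2}\leq CN^{-1/2}.
\]

Suppose now that $t<N^M$, and let $n=\lfloor N/2\rfloor$. Consider the eight
vectors $f$ given by plus or minus the real and imaginary parts of $(z_j^n)_j$
and $(z_j^{n-1})_j$. For each of them, all terms of degree less than $n-1$
cancel in the power series expansion of \eqref{H}. Hence
$|Hf|\leq Cr^{N/2}$ on $K$, where $r=\max_K|z|<1$.

A bin $\{j,k\}\in\II$ contains a line meeting $B$, so $|z_j-z_k|\geq4c$ for
some fixed $c>0$. With $\zeta=z_j/z_k$, we have
\[
|z_j^n+z_k^n|+|z_j^{n-1}+z_k^{n-1}|\geq|\zeta^n-\zeta^{n-1}|\geq4c .
\]
So for each $i\in\II$, one of the eight vectors has $(Lf)_i\geq c$. We may
therefore fix one of them for which the bins with $(Lf)_i\geq c$ have total
$p$-mass at least $1/8$.

If $y=A\mu$ with $\mu\in\MM_+$, then $\mu(K)=\sum_iy_i$, and so
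\begin{equation}\label{cert}
|\scl{Lf}{Y}|\leq\sup_K|Hf|\,\sum_iY_i .
\end{equation}
Outside an event of probability at most $1/t$, we have
$\sum_iY_i\leq t^2\leq N^{2M}$, and the right-hand side is less than $c/2$.

On the other hand, $\scl{Lf}{Y}$ has the law of $x_0+x_1+\dots+x_\Lambda$.
Here $\Lambda$ is a Poisson variable of mean at least $t/8$ counting the
events in the selected bins, the $x_l\geq c$ for $l\geq1$ are their
contributions, and $x_0$ is the contribution of the other bins. All these
variables are independent. Given $(x_l)_{l\geq0}$, at most one value of
$\Lambda$ puts the sum in $(-c/2,c/2)$. Any single value of $\Lambda$ has
probability at most $Ct^{-1/2}$, which completes the proof.
\end{proof}

\section{Examples}\label{examples}

\subsection{Centred disc}
Let $B=\{|z|\leq r\}$. The solution of \eqref{mixed} is $\log(|z|/r)$, so
$\Gamma=\log(1/r)$. As $U^{\bar\nu}$ is constant on $\TT$, any competitor in
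\eqref{delta} satisfies $\Gamma\nu(\TT)=\int U^\nu\dd\bar\nu\leq s$, and a
multiple of $\bar\nu$ is optimal. Thus $\delta(s)=(1-s/\Gamma)_+$. The
critical dose is $r^{-N}N^{O(1)}$, and the number of degrees of freedom is the
integer part of
\[
\Big(N-\frac{\log t}{\log(1/r)}\Big)_+ .
\]

\subsection{Off-centre disc}
Let $0\leq a<1$, $\zeta=(z-a)/(1-az)$ and $B=\{|\zeta|\leq r\}$. In the
coordinate $\zeta=|\zeta|\ee^{\ii\vartheta}$, the Neumann datum in
\eqref{mixed} becomes the Poisson kernel
$1+2\sum_{n\geq1}(-a)^n\cos n\vartheta$. Hence
\[
u=\log\frac{|\zeta|}r+2\sum_{n\geq1}\frac{(-a)^n}n\,
\frac{|\zeta|^n-r^{2n}|\zeta|^{-n}}{1+r^{2n}}\cos n\vartheta .
\]
The maximum on $\TT$ is reached at $\vartheta=\pi$, the point of the ring
farthest from $B$, and
\[
\Gamma=\log\frac1r+2\sum_{n\geq1}\frac{a^n}n\,\frac{1-r^{2n}}{1+r^{2n}} .
\]
In particular, the critical dose is not determined by the conformal modulus of
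$\DD\setminus B$.

\subsection{A certificate for a given scanner}
Inequality \eqref{cert} holds at the continuous level and involves no
asymptotics. Let $N$ be even, $K\subset\{|z|\leq r\}$ and $f_j=(-1)^j$. By
\eqref{H},
\[
Hf=\frac2\pi\operatorname{Arg}\frac{1+z^{N/2}}{1-z^{N/2}},
\qquad\text{so}\qquad \sup_K|Hf|\leq\frac4\pi r^{N/2}.
\]
Let $Y_{\mathrm{even}}$ and $Y_{\mathrm{odd}}$ count the coincidences between
two even detectors and between two odd detectors. Then $y\in\cone$ requires
\[
|Y_{\mathrm{even}}-Y_{\mathrm{odd}}|\leq\frac2\pi r^{N/2}\sum_iY_i .
\]
For $N=512$ and $r=0.7$, any data set with fewer than $10^{39}$ counts and
$Y_{\mathrm{even}}\neq Y_{\mathrm{odd}}$ therefore has only singular
optimisers in this model.

\appendix
\section{The obstacle problem and its discretisation}\label{app}

\subsection{Proof of Lemma~\ref{obstacle}}
The measures $0\leq\nu\leq\bar\nu$ form a weak-$\ast$ compact convex set.
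Their potentials are continuous on $\overline\Omega$ and equicontinuous on
$\TT$. Hence $\nu\mapsto\int(U^\nu-2s)\dd\nu$ is continuous on this set and
has a minimiser $\nu_s$. The first order condition is
\[
\int(U^{\nu_s}-s)\dd(\nu-\nu_s)\geq0\qquad\text{for all }0\leq\nu\leq\bar\nu .
\]
It shows that $\nu_s=0$ on $\{U^{\nu_s}>s\}$ and $\nu_s=\bar\nu$ on
$\{U^{\nu_s}<s\}$. By the first property and the maximum principle,
$U^{\nu_s}\leq s$ everywhere. By the second, equality holds on
$\Sigma:=\supp(\bar\nu-\nu_s)$.

Let $\nu$ be a competitor in \eqref{delta}. Outside $\Sigma$ we have
$\nu\leq\nu_s$, so $U^\nu-U^{\nu_s}$ is subharmonic in
$\Omega\setminus\Sigma$. It is nonpositive on $\Sigma\cup\partial\Omega$,
hence everywhere.

Map $\DD\setminus B$ conformally onto an annulus $\{\ee^{-\gamma}<|z|<1\}$,
sending $\TT$ to $\TT$, and extend the map to $\Omega$ by reflection. The
pull-back $\nu^e$ of $\bar\nu$ is a probability measure with
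$U^{\nu^e}=\gamma$ on $\TT$. By the symmetry of $g$,
\[
\gamma\,\nu(\TT)=\int U^\nu\dd\nu^e\leq\int U^{\nu_s}\dd\nu^e
=\gamma\,\nu_s(\TT)\leq s .
\]
Thus $\nu_s$ attains the maximum, and $1\geq\delta(s)\geq1-s/\gamma$.

The constraints in \eqref{delta} are jointly convex in $(\nu,s)$, so $\delta$
is convex. It is clearly nonincreasing. Together with the last inequality,
this makes it $\gamma^{-1}$-Lipschitz. Finally, $\delta(s)=0$ exactly when
$\bar\nu$ is a competitor, that is, when $s\geq\Gamma$. \qed

\subsection{Proof of Lemma~\ref{round}}
Let $m_j=N\nu(I_j)\in[0,1]$ and $M_j=m_0+\dots+m_{j-1}$. Define
\[
S:=\{0\leq j<N:\ \lfloor M_{j+1}\rfloor>\lfloor M_j\rfloor\}.
\]
This set has the stated size and contains every $j$ with $m_j=1$. The partial
sums of $\mathbf 1_S(j)-m_j$ lie in $(-1,0]$.

Fix $k$ and $z\in I_k$, and let $|j-k|$ denote the cyclic distance. On
$\TT\times\TT$, the first derivatives of $g(z,w)$ are bounded by $C/|z-w|$.
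Hence
\[
|g(z,w)-g(z_k,z_j)|\leq\frac C{|j-k|}
\qquad\text{for }w\in I_j,\quad|j-k|\geq2 .
\]
The three remaining arcs contribute $O(\log N)$ to $N\int g(z,w)\dd\nu(w)$,
and $g(z_k,z_{k\pm1})=O(\log N)$. Therefore
\[
\tfrac N2U^\nu(z)=\sum_{j\neq k}m_j\,g(z_k,z_j)+O(\log N).
\]
The sequence $j\mapsto g(z_k,z_j)$, set to zero at $j=k$, has supremum and
total variation $O(\log N)$. Summation by parts shows that replacing $m_j$ by
$\mathbf 1_S(j)$ changes the last sum by $O(\log N)$. \qed

\end{document}
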